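# Bandit Subset Selection without Sampling Every Arm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Explore-$m$ problem asks for $m$ arms of a $K$-armed Bernoulli bandit, none of which falls more than $\epsilon$ below the $m$-th best. Kaufmann and Kalyanakrishnan (2013) bound its sample complexity by a sum of inverse Chernoff informations over all the arms, and conjecture that such a sum is the true complexity. We show that for $\epsilon>0$ this sum can be too large by a factor $\sqrt K$, up to logarithms. We give a new complexity term and an algorithm that attains it up to logarithmic factors. The resulting bound is never worse than theirs by more than a constant, and it can be sublinear in $K$. A problem-dependent lower bound shows that the new term is optimal up to logarithmic factors in a local minimax sense.

**Keywords:** multi-armed bandits, PAC subset selection, subsampling, lower bounds.

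## 1. Introduction

A Bernoulli bandit has $K\ge2$ arms with unknown means, which we index for the analysis so that $p_1\ge\dots\ge p_K$. In Explore-$m$ (Kalyanakrishnan and Stone, 2010), one is given an integer $1\le m<K$, a tolerance $\epsilon\in(0,1]$ and a risk $\delta\in(0,1)$. An algorithm draws arms sequentially, stops after $\mathcal N$ draws, and returns a set $\mathcal S$ of $m$ arms. It is *$\delta$-PAC* if, on every instance, it stops almost surely and
$$\mathbb P\big(p_a\ge p_m-\epsilon\ \text{ for all }a\in\mathcal S\big)\ge1-\delta .$$

The KL-LUCB algorithm of Kaufmann and Kalyanakrishnan (2013) stops once it has separated each selected arm from each remaining arm, up to $\epsilon$. The definition asks for less. It suffices to exhibit a threshold $c$ such that every arm of $\mathcal S$ has mean at least $c-\epsilon$, and *fewer than $m$ arms have mean above $c$*. The second statement concerns a count, and a count can be bounded by inspecting a random subset of the arms.

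Our first contribution is an algorithm built on this observation. Its expected sample complexity improves on their main theorem, by a polynomial factor on instances as simple as equal or evenly spaced means. Our second contribution is a problem-dependent lower bound for general $m$ and $\epsilon>0$ at finite confidence. It addresses a question left open in their paper.

Section 2 reviews known bounds and defines the new complexity term. Section 3 describes the algorithm. Section 4 states the results and proves the upper bound, and Section 5 gives examples. The remaining proofs are in the appendices. Throughout, $C$ is a universal constant that may change from line to line, and
$$\ell=\log(K/\epsilon),\qquad L=\log\big(K/(\epsilon\delta)\big).$$

## 2. A complexity measure for Explore-$m$ with positive tolerance

Let $d(x,y)$ be the Bernoulli KL-divergence. The Chernoff information $d^*(x,y)$ is the common value of $d(z,x)$ and $d(z,y)$ at the point $z$ where they agree. Theorem 3 of Kaufmann and Kalyanakrishnan (2013) implies that KL-LUCB is $\delta$-PAC and satisfies
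$$\mathbb E[\mathcal N]\le C(K+H^*_\epsilon)\log\frac{K+H^*_\epsilon}{\delta},\qquad H^*_\epsilon=\min_{c\in[p_{m+1},p_m]}\sum_{a=1}^K\frac1{\max(d^*(p_a,c),\epsilon^2/2)}.\tag{1}$$
The added $K$ accounts for the initial draws. Their conjectured complexity $H^{\rm target}_\epsilon$ is the same sum, with $c$ replaced by $p_{m+1}$ for $a\le m$ and by $p_m$ for $a>m$.

Most later progress concerns $\epsilon=0$ or $m=1$. For $\epsilon=0$, Kaufmann et al. (2016) prove a lower bound that is again a sum over all arms. Garivier and Kaufmann (2016) find the exact constant as $\delta\to0$ when $m=1$. The logarithmic factors were refined by Chen et al. (2017), Simchowitz et al. (2017) and Tánczos et al. (2017). For the best Gaussian arm they were settled by Aronow et al. (2026) and Yao et al. (2026). For $m=1$ and $\epsilon>0$, a sum over all arms remains necessary (Mannor and Tsitsiklis, 2004; Kaufmann et al., 2016).

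For $m>1$ and $\epsilon>0$, the closest result is that of Degenne and Koolen (2019). They characterize the optimal coefficient of $\log(1/\delta)$ as $\delta\to0$ by a variational formula, and attain it with Sticky Track-and-Stop. Any saving in that coefficient is thus implicit in their work. Poiani et al. (2026) analyze this algorithm at finite $\delta$. It starts by drawing every arm, and every general finite-confidence bound that we know for Explore-$m$ is at least $K$.

**The cost of an arm.** We use a metric form of Chernoff information:
$$\rho(x,y)=\big|\arcsin\sqrt x-\arcsin\sqrt y\big|,\qquad D(x,y)=\rho(x,y)^2\le\pi^2/4 .$$
For an interval $I=[x,y]$, write $\rho(I)=\rho(x,y)$. The next lemma is proved in Appendix D.

**Lemma 1.** *(a) $(x-y)^2\le D(x,y)\le d(x,y)$ and $D(x,y)\le4d^*(x,y)$.*

*(b) For intervals $I\subset I'\subset[0,1]$ of positive length, $\rho(I')\le2\frac{|I'|}{|I|}\rho(I)$.*

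*(c) If $0<t\le y\le1-t$, then $d(x,y)\le C\log(1/t)\,D(x,y)$.*

Let $I_\epsilon=[p_m-\epsilon,p_m+\epsilon]\cap[0,1]$ and define
$$h_a=\frac1{\max\big(D(p_a,p_m),\rho(I_\epsilon)^2\big)},\qquad H=\sum_{b=1}^Kh_b,\qquad H^{(a)}=\sum_{b=1}^K\min(h_a,h_b),\qquad H^{(0)}=0 .$$
Thus $H^{(a)}$ is the cost of inspecting all arms at the precision needed for arm $a$. We have $4/\pi^2\le h_a\le h_m\le\epsilon^{-2}$. If $p_a\in I_\epsilon$, then $h_a=h_m$ and $H^{(a)}=H$.

**Definition 1.** *For $\eta\in[0,1]$, a triple $(k,n,j)$ is $\eta$-admissible if $1\le k\le m\le n\le K$, $0\le j<m$, and $p_k-p_n\le(1-\eta)\epsilon$. With $s=m-k+1$, its cost is*
$$\Gamma_L=L\Big(\sum_{a\le m}h_a+\frac Hs\Big)+\Big[H^{(j)}+(m-j)\Big(Lh_m+\frac H{n-j}\Big)\Big]+V,$$
*where*
$$V=\max_{a\le k}\ \min\Big(1,\frac{L(m-a+1)}{s^2}\Big)H^{(a)} .$$
*The complexity term is*
$$G_\eta=\min\Big(LH^{(m+1)},\ \min_{\eta\text{-admissible}}\Gamma_L\Big).$$
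*We define $G_\eta^-$ in the same way, with $V$ omitted.*

The first term of $\Gamma_L$ pays for verification. A threshold above $p_k$ leaves room for an error of $s$ in the count, which divides the cost of the unselected arms by $s$. The bracket pays for locating the $j$ best arms and filling the other places with any of the arms $j+1,\dots,n$. The term $V$ pays for the fluctuations of the count. Finally, $LH^{(m+1)}$ is the cost of separation, as in KL-LUCB.

## 3. An algorithm based on subsampling

Two ingredients have precedents for a *known* threshold. Katz-Samuels and Jamieson (2020) find arms above a threshold by using random subsets of several sizes. Lee and Valiant (2021) estimate the fraction of arms above a threshold, for i.i.d. arms with a known margin, and prove a matching lower bound. Our term $V$ is a multi-scale analogue of their rate. Here both the threshold and the margins must be learned.

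Set $J=\lceil\log_2(144K^2/\epsilon^2)\rceil+1$ and $\beta_0=\lceil\log(100KJ^3)\rceil$. Both are at most $C\ell$.

**Labelling an arm.** Fix a threshold $x\in[0,1]$ and an integer $\beta\ge\beta_0$. At *level* $i=0,\dots,J-1$, compute the empirical mean $\hat p$ of the first $\beta2^i$ rewards of the arm. At the first level where $2^iD(\hat p,x)\ge4$, label the arm *above* or *below* according to the sign of $\hat p-x$, and end the test. An arm *reaches* level $i$ if it is not labelled at an earlier level.

**Scan$(x,\beta,B)$.** Draw independent uniform variables $U_1,\dots,U_K$ on $[0,1]$. For each $i<J$, *pass $i$* visits the arms in increasing order of $U_a$ and runs the test up to level $i$. The pass is cut when it has read $B$ rewards. Rewards from earlier passes of the same scan are reused, and count as read again. Let $q_i$ be the largest $q\in\{1,\frac12,\dots,2^{1-J}\}$ such that pass $i$ completed all arms with $U_a\le q$. Put $q_i=0$ if there is none.

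**Find$(\theta,B,\Lambda)$.** If $\theta\le0$, return any $m$ arms. Otherwise run Scan$(\theta,\beta_0,B)$. Among the arms labelled above, take $m$ with the lowest levels, and fail if there are fewer than $m$. A chosen arm labelled at level $i$ is then drawn $4\Lambda2^i$ more times. It is *confirmed* if the mean $\hat p$ of these new rewards satisfies $\hat p>\theta$ and $2^iD(\hat p,\theta)\ge1/4$. If this step would need more than $B$ draws in total, fail without performing it. Otherwise return the $m$ arms if all are confirmed, and fail if not.

**Count$(c,B,\Lambda)$.** If $c\ge1$, succeed. Otherwise run Scan$(c,\beta_0+\lceil\Lambda/\sigma\rceil,B)$ for each $\sigma\in\{1,2,4,\dots\}$ with $\sigma\le m$. In a given scan, let $A_i$ be the set of arms labelled above at level $i$. Let $A_i'$ be the set of arms that reach level $i$ and are not labelled below there. For $A\in\{A_i,A_i'\}$, pass $i$ reveals $X=|\{a\in A:U_a\le q_i\}|$, and we set
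$$u(A)=\begin{cases}X&\text{if }q_i=1,\\ \big(X+\sqrt{2\Lambda X}+2\Lambda\big)/q_i&\text{if }0<q_i<1,\\ \infty&\text{if }q_i=0.\end{cases}$$
Count succeeds if, for some $\sigma$ and some $i$,
$$u(A_0)+\dots+u(A_{i-1})+u(A_i')<m-\sigma+1.\tag{2}$$

> **Algorithm 1.** For $r=1,2,\dots$:
>
> 1. Set $B=2^r$ and $\Lambda=\beta_0+\lceil\log(Jr^2/\delta)\rceil$. Let $\mathcal C$ be the set of multiples of $\epsilon/(2K)$ in $[0,1+\epsilon]$.
> 2. While $\mathcal C\ne\emptyset$, take a median element $c$ of $\mathcal C$, and run Find$(c-\epsilon,B,\Lambda)$ and Count$(c,B,\Lambda)$ on fresh samples.
>    - If both succeed, **return** the arms given by Find.
>    - If Count fails, delete $c$ and all smaller points from $\mathcal C$.
>    - If only Find fails, delete $c$ and all larger points from $\mathcal C$.

Since $|\mathcal C|<2^J$, a round tries at most $J$ thresholds. Round $r$ therefore uses at most $3J^32^r$ samples.

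**Find-and-Count.** Our algorithm alternates single draws between Algorithm 1 and KL-LUCB with risk $\delta/2$, on separate samples. It returns the answer of the first one to stop.

## 4. Analysis of Find-and-Count

We begin with correctness, proved in Appendix A.

**Theorem 1.** *Find-and-Count is $\delta$-PAC.*

In the analysis, each scan has one stream of rewards per arm, generated in advance and independently of the $U_a$. The labels and the sets $A_i,A_i'$ are then functions of the streams, whether or not an arm is visited.

### 4.1. Concentration results for a scan

By Chernoff's inequality and Lemma 1(a), the mean $\hat p$ of $N$ rewards of an arm with mean $p$ satisfies
$$\mathbb P\big(\hat p>p,\ ND(\hat p,p)\ge z\big)\le e^{-z},\qquad\mathbb P\big(\hat p<p,\ ND(\hat p,p)\ge z\big)\le e^{-z}.\tag{3}$$
Call a scan *clean* if $2^iD(\hat p,p_a)<1$ for every arm $a$ and every level $i$. This has probability at least $1-2KJe^{-\beta_0}$.

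**Lemma 2.** *In a clean scan with threshold $x$:*

*(a) all labels are correct, and an arm labelled at level $i$ has $2^iD(p_a,x)>1$;*

*(b) an arm with $2^iD(p_a,x)\ge9$ is labelled at level $i$ or earlier;*

*(c) an arm that reaches level $i$ has $2^i\le18/D(p_a,x)$.*

**Proof.** Parts (a) and (b) follow from the triangle inequality for $\rho$. Part (c) follows from (b) at level $i-1$, or from $D\le\pi^2/4$ when $i=0$. ∎

**Lemma 3.** *Condition on the streams, and let $W_i$ be the number of rewards that pass $i$ would read if it were never cut. If $q\in[1/K,1]$ and $B\ge4qW_i+\beta_0\beta2^i$, then $q_i\ge q$ with probability at least $1-e^{-\beta_0}$.*

**Proof.** Choose $q'\in[q,2q]\cap\{1,\frac12,\dots,2^{1-J}\}$. The cost $Z$ of the arms with $U_a\le q'$ is a sum of independent variables in $[0,\beta2^i]$, with mean $q'W_i$. Hence
$$\mathbb E\,e^{Z/(\beta2^i)}\le e^{(e-1)q'W_i/(\beta2^i)}\le e^{4qW_i/(\beta2^i)} .$$
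Markov's inequality gives $\mathbb P(Z\ge B)\le e^{-\beta_0}$. ∎

We also use the standard tail bounds for a binomial variable $X$ with mean $\mu$. Each of the events $X<\mu-\sqrt{2\mu\Lambda}$ and $X>\mu+\sqrt{2\mu\Lambda}+\Lambda$ has probability at most $e^{-\Lambda}$. Outside the first, $X+\sqrt{2\Lambda X}+2\Lambda\ge\mu$. Outside the second, this quantity is at most $\mu+3\sqrt{\mu\Lambda}+5\Lambda$.

Take a union bound over the $J$ positive values of $q_i$. For $A\in\{A_i,A_i'\}$ and given the streams, each of the two inequalities
$$|A|\le u(A)\le|A|+3\sqrt{|A|\Lambda/q_i}+5\Lambda/q_i\tag{4}$$
then fails with probability at most $Je^{-\Lambda}$.

### 4.2. Sample complexity results and discussion

The upper bound holds on every instance and at every confidence level.

**Theorem 2.** *Find-and-Count satisfies*
$$\mathbb E[\mathcal N]\le C\min\left\{(K+H_\epsilon^*)\log\frac{K+H^*_\epsilon}\delta,\ \ \ell^6\inf_{0<\eta\le1}\frac{G_\eta}{\eta^2}\right\}.$$

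For the lower bound, let $\overline{\mathcal N}(p)$ be the expected sample complexity of an algorithm, averaged over the $K!$ relabellings of $p$.

**Theorem 3.** *There is a universal constant $C_0$ such that the following holds. Suppose that $\tau:=\min(p_{m+1},1-p_m)\ge2\epsilon$ and $\delta\le(\epsilon/K)^{C_0}$. Let $M$ be the number of distinct means. Every $\delta$-PAC algorithm satisfies*
$$\overline{\mathcal N}(p)\ge\frac{\max(G_0^-,\ G_0/M)}{C\log(1/\tau)}.$$

The proof is in Appendix B. Apart from logarithms, the two theorems differ through $\eta$ and $M$. A small relative change of the gaps controls both.

**Corollary 1.** *Let $1/\eta\ge2$ be an integer, $\tau\ge3\epsilon$ and $\delta\le(\epsilon/K)^{C_0}$. There is an instance $p'$ with $|p'_a-p_a|\le2\eta\max(\epsilon,|p_a-p_m|)$ for all $a$, on which every $\delta$-PAC algorithm satisfies*
$$\overline{\mathcal N}(p')\ge\frac{\eta\,G_\eta(p)}{C\log^2(1/\epsilon)} .$$
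*Thus the cost of Find-and-Count on $p$ is at most $C\eta^{-3}\ell^8$ times the cost $\overline{\mathcal N}(p')$ of any $\delta$-PAC algorithm.*

**Why optimality is local.** For $\epsilon=0$ and Gaussian arms, one algorithm is nearly optimal on each instance taken up to relabelling (Chen et al., 2017). With a tolerance this is impossible, so some perturbation in Corollary 1 is necessary.

**Proposition 1.** *Let $\epsilon=0.1$, $\delta\le0.1$ and $K=m^8$, with $m$ large enough. For every $\delta$-PAC algorithm there is an instance $p$ on which $\mathbb E[\mathcal N]\ge K/C$, although another $\delta$-PAC algorithm has $\mathbb E[\mathcal N]\le CK^{31/32}L^{3/2}$ on every relabelling of $p$.*

The corollary and the proposition are proved in Appendix C.

**Scope.** The gain over earlier bounds is a finite-confidence gain. On a fixed instance with $\delta\to0$, Sticky Track-and-Stop has the optimal constant and Find-and-Count need not. The gain also relies on the definition of Explore-$m$, which constrains only the selected arms.

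### 4.3. Proof of Theorem 2

The first bound follows from (1), since alternating the draws costs a factor of two. The main task is to show that, for every triple with $\gamma:=\epsilon-(p_k-p_n)>0$, Algorithm 1 satisfies
$$\mathbb E[\mathcal N]\le C\ell^6\,\omega\,\Gamma_L,\qquad\omega=(\epsilon/\gamma)^2.\tag{5}$$
An $\eta$-admissible triple has $\omega\le\eta^{-2}$.

The triple $(m,m,m-1)$ has $\omega=1$ and cost at most $CLH$, while every triple costs at least $Lh_m\ge LH/K$. We may therefore assume $\gamma\ge\epsilon/K$. The initial grid then contains a point
$$c^*\in[p_k+\gamma/4,\ p_n+\epsilon-\gamma/4].$$

**Comparing distances.** Let $x\in[0,1]$. Suppose that either $e\le n$ and $x\le p_n-\gamma/4$, or $e=k$ and $x\ge p_k+\gamma/4$. We claim that for every arm $b$,
$$\min\Big(\frac1{D(p_e,x)},\frac1{D(p_b,x)}\Big)\le C\omega\min(h_e,h_b).\tag{6}$$
The interval $I$ between $x$ and $p_e$ has length at least $\gamma/4$, and it meets $I_\epsilon$ at $p_n$ or $p_k$. So $I'=I\cup I_\epsilon$ is an interval of length at most $9(\epsilon/\gamma)|I|$. Lemma 1(b) gives $\rho(I')\le18\sqrt\omega\,\rho(p_e,x)$. Now (6) follows from $h_e^{-1/2}\le\rho(I')$ and $h_b^{-1/2}\le\rho(p_b,x)+\rho(I')$.

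For such $e$ and $x$, let $i_e$ be the least $i\ge0$ with $2^iD(p_e,x)\ge9$. Since $D(p_e,x)\ge(\epsilon/4K)^2$, we have $i_e<J$. Moreover, $2^{i_e}\le18/D(p_e,x)\le C\omega h_m$.

Write $\Gamma_\Lambda$ for the cost of the triple with $\Lambda$ in place of $L$. Consider a round in which, for a sufficiently large universal constant $C_1$,
$$B\ge C_1\,\omega\,\ell^3\,\Gamma_\Lambda.\tag{7}$$

**Find succeeds for $c\le c^*$.** Let $\theta=c-\epsilon$, which we may take to be positive, and suppose that the scan is clean. Lemma 2(c) and (6) give $W_{i_e}\le C\omega\beta_0H^{(e)}$ for $1\le e\le n$. Put
$$q=\min\big(1,\ 8\beta_0(m-j)/(n-j)\big).$$
By (7) and Lemma 3, except with probability $2e^{-\beta_0}$, we have $q_{i_n}\ge q$, and also $q_{i_j}=1$ if $j\ge1$. At least $m-j$ of the arms $j+1,\dots,n$ have $U_a\le q$. This is certain if $q=1$. Otherwise it fails with probability at most $e^{-\beta_0}$, by Chernoff's inequality.

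By Lemma 2, the scan labels these $m-j$ arms and the arms $1,\dots,j$ as above. By Lemma 2(c) and (6), confirming them would take at most
$$C\omega\Lambda\Big(\sum_{a\le j}h_a+(m-j)h_m\Big)\le B$$
draws. The arms actually chosen cost no more, since they have the lowest levels. A chosen arm of level $i$ has $p_a>\theta$ and $\rho(p_a,\theta)>2^{-i/2}$. By (3), it is confirmed except with probability $e^{-\Lambda}$. In total, Find fails with probability at most $(2KJ+3+K)e^{-\beta_0}\le1/(8J)$.

**Count succeeds for $c\ge c^*$.** We may take $c<1$. Let $\sigma$ be the largest power of two that is at most $(s+1)/2$. The corresponding scan has $\beta\le\min(2\Lambda,\ 2\beta_0+4\Lambda/s)$. Suppose that it is clean.

Put $E_i=A_i$ for $i<i_k$, and $E_{i_k}=A'_{i_k}$. All the arms $k,\dots,K$ are labelled below by level $i_k$. Hence the $E_i$ are disjoint subsets of $\{1,\dots,k-1\}$. Let $a_i=\min(E_i\cup\{k\})$, so that
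$$m-a_i+1\ge|E_i|+s.$$
Every arm of $E_i$ reaches level $i$, and $i\le i_k$. Therefore $2^i\le18/\max(D(p_{a_i},c),D(p_k,c))$. By Lemma 2(c), pass $i$ reads from arm $b$ at most
$$\frac{18\beta}{\max\big(D(p_{a_i},c),D(p_k,c),D(p_b,c)\big)}\le C\omega\beta\min(h_{a_i},h_b)$$
rewards, where we applied (6) with $e=k$ to both $a_i$ and $b$. Thus $W_i\le C\omega\beta H^{(a_i)}$.

Set $\bar q_i=\min\big(1,\,144J^2\Lambda(|E_i|+s)/s^2\big)$. Then
$$\bar q_iW_i\le C\omega\Big[\beta_0J^2\min\Big(1,\frac{\Lambda(m-a_i+1)}{s^2}\Big)H^{(a_i)}+\frac{\Lambda H}s\Big],\qquad\beta_0\beta2^i\le C\omega\beta_0\Lambda h_m .$$
By (7) and Lemma 3, $q_i\ge\bar q_i$ for all $i\le i_k$, except with probability $Je^{-\beta_0}$.

If $q_i=1$, then $u(E_i)=|E_i|$. Otherwise the upper bound in (4) gives
$$u(E_i)\le|E_i|+\frac s{4J}+\frac{5s}{144J^2}\le|E_i|+\frac s{2J}.$$
The left side of (2) at $i=i_k$ is then at most $k-1+s/2=m-s/2<m-\sigma+1$. In total, Count fails with probability at most $(2KJ+J+J^2)e^{-\beta_0}\le1/(8J)$.

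**Summing over rounds.** Consider a round satisfying (7). With conditional probability at least $3/4$, Find succeeds at every tested $c\le c^*$ and Count succeeds at every tested $c\ge c^*$. Then $c^*$ is never deleted, so the algorithm stops in this round.

We have $\Lambda\le C(L+\log r)$, and hence $\Gamma_\Lambda\le C(1+(\log r)/L)\Gamma_L$. Also $\log(\omega\ell^3\Gamma_L)\le CL$, because $\omega\le K^2$ and $\Gamma_L\le CLK/\epsilon^2$. So (7) holds for all $r\ge r_0$, for some $r_0$ with $2^{r_0}\le C\omega\ell^3\Gamma_L$. Consequently
$$\mathbb E[\mathcal N]\le3J^3\sum_{r\ge1}2^r\,4^{-\max(0,\,r-r_0)}\le CJ^32^{r_0},$$
which proves (5).

**The term $LH^{(m+1)}$.** If $p_m-p_{m+1}\le\epsilon$, then $H^{(m+1)}=H$, and we apply (5) to $(m,m,m-1)$.

Otherwise Lemma 1(b) gives $\rho(I_\epsilon)\le4\rho(p_{m+1},p_m)$. Let $c$ be the $\rho$-midpoint of $[p_{m+1},p_m]$. For every arm, $\min(h_a,h_{m+1})^{-1/2}\le8\rho(p_a,c)$. Lemma 1(a) then yields $K+H_\epsilon^*\le CH^{(m+1)}$. Since $H^*_\epsilon\le2K/\epsilon^2$, the bound (1) is at most $CLH^{(m+1)}$. ∎

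## 5. Examples

Let $\epsilon\le1/8$. All the means below lie in $[1/4,3/4]$, where $D$ and $d^*$ are comparable to the squared gap. In each example, Theorem 2 attains the displayed value up to $C\ell^6$. For $\delta\le(\epsilon/K)^{C_0}$, Theorem 3 shows that this value is necessary up to a constant, on the instance itself.

**Equal means.** If every $p_a=1/2$, then $H^*_\epsilon=H_\epsilon^{\rm target}=2K/\epsilon^2$. The triple $(1,K,0)$ gives
$$G_1\asymp G_0\asymp\Big(m+\frac Km\Big)\frac L{\epsilon^2}.$$
For $m=\lfloor\sqrt K\rfloor$ and fixed $\epsilon$ and $\delta$, Find-and-Count uses $O(\sqrt K\log^7K)$ samples, whereas (1) is of order $K\log K$. The conjectured complexity is therefore too large by a polynomial factor.

**Evenly spaced means.** Let $p_a=\frac34-\frac a{2K}$ and $m\le\epsilon K/2$. Then $H_\epsilon^*\asymp K/\epsilon$, while the triple $(1,\lfloor\epsilon K\rfloor,0)$ gives
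$$G_{1/2}\asymp G_0^-\asymp\Big(\frac m{\epsilon^2}+\frac K{m\epsilon}\Big)L .$$
So the saving does not depend on ties.

**Two groups.** Let $\epsilon=0.1$. Suppose that $m-s$ arms have mean $3/4$, with $1\le s\le m$, and that the others have mean $1/2$. Then $H^*_\epsilon\asymp K$ and
$$G_1\asymp G_0\asymp Lm+K\Big(\frac Ls+\min\Big(1,\frac{Lm}{s^2}\Big)\Big).$$
Here $V$ can dominate. A sublinear cost requires $s\gg\sqrt{Lm}$.

## 6. Conclusion

With a positive tolerance, the arms left out of the selection need only be counted. This improves the KL-LUCB bound by up to a factor $\sqrt K$, ignoring logarithms. It also determines the local minimax complexity of Explore-$m$ up to logarithmic factors, under the conditions of Corollary 1. We have not optimized the power of $\ell$. It remains open to extend Theorem 3 to constant $\delta$, and to instances with $p_{m+1}<2\epsilon$ or $p_m>1-2\epsilon$.

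## Appendix A. PAC guarantee for Find-and-Count

By (3), a call to Find returns a set containing an arm of mean less than $\theta$ with probability at most $e^{-\Lambda}$.

Now suppose that $p_m>c$, and fix $\sigma$ in a call to Count. By (3), each of the $m$ best arms is labelled below with probability at most $Je^{-4\beta}$, independently of the others. So at least $\sigma$ of them are labelled below with probability at most $(mJe^{-4\beta})^\sigma\le e^{-\Lambda}$.

Outside this event, at least $m-\sigma+1$ arms are never labelled below. For every $i$, these arms belong to $A_0\cup\dots\cup A_{i-1}\cup A_i'$. Then (2) can hold only if the lower bound in (4) fails for one of the $2J$ sets. Summing over at most $J$ values of $\sigma$, Count succeeds with probability at most $3J^3e^{-\Lambda}$.

If neither error occurs, every returned arm has $p_a\ge c-\epsilon\ge p_m-\epsilon$. Algorithm 1 therefore errs with probability at most
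$$\sum_{r\ge1}4J^4\cdot\frac{\delta}{100KJ^4r^2}\le\frac\delta2 .$$
KL-LUCB also errs with probability at most $\delta/2$. Almost sure stopping follows from Theorem 2. ∎

## Appendix B. Proof of Theorem 3

Following Chen et al. (2017) and Simchowitz et al. (2017), we relabel the arms at random before running the algorithm. The algorithm is then symmetric and $\delta$-PAC, with expected cost $T=\overline{\mathcal N}(p)$. Let $N_a$ be the number of draws of arm $a$, and put $t_a=\mathbb E[N_a]$ and $\kappa=\log(1/\tau)\ge\log2$.

We have $L\ge C_0\ell$, and we take $C_0$ large. Since $G_0\le LK/\epsilon^2$, we may assume that $T\le LK/\epsilon^2$.

A transcript lists the arms drawn, their rewards and the output. Under means $\lambda$, its probability is $\prod_af_a(\lambda_a)$ times a factor independent of $\lambda$. Here $f_a(x)$ is the likelihood of the rewards of arm $a$ under mean $x$. We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1): for every event $F$,
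$$\sum_at_a\,d(p_a,\lambda_a)\ge d\big(\mathbb P(F),\mathbb P_\lambda(F)\big).\tag{8}$$
It follows from Wald's identity and data processing whenever the changed means $\lambda_a$ lie in $(0,1)$, as they do below.

### B.1. Comparing two arms

Let $g_a(v)=\mathbb E\min(1,vN_a)$, which is nondecreasing and concave in $v$. Let $\mathrm{Hel}^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. For every $[0,1]$-valued function $\phi$ of the transcript, the triangle inequality gives
$$\big|\sqrt{\mathbb E_P\phi}-\sqrt{\mathbb E_{P'}\phi}\big|\le\mathrm{Hel}(P,P').\tag{9}$$
Part (a) below is a chain rule for Hellinger distance, in the spirit of Jayram (2009).

**Lemma 4.** *(a) If $\mathbb P'$ is obtained by changing $p_b$ to $x$, then $\mathrm{Hel}^2(\mathbb P,\mathbb P')\le45\,g_b(D(p_b,x))$.*

*(b) If $D(p_a,p_b)\le v$, then $g_a(v)\le Cg_b(v)\le Cvt_b$.*

**Proof.** (a) Write $D=D(p_b,x)$, which we may take to be positive, and $g=g_b(D)$. Let $Z$ be the running value of $f_b(x)/f_b(p_b)$. Interrupt the run as soon as $Z>4$ or arm $b$ has been drawn $\lceil1/D\rceil$ times. Let $F$ be the event of interruption. Let $\Delta$ be the squared Hellinger distance between the two laws of the interrupted run, so that $\Delta=2-2\mathbb E\sqrt{Z_{\rm end}}$.

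Each draw of $b$ multiplies $\sqrt Z$ by a factor of conditional mean $\cos\rho(p_b,x)\ge1-D/2$, and $\sqrt Z\le2$ before the draw. Therefore
$$\Delta\le2D\,\mathbb E\min(N_b,\lceil1/D\rceil)\le7g.$$
Since $Z>4$ implies $(\sqrt Z-1)^2>1$, we have $\mathbb P(F)\le g+\Delta\le8g$. By (9), $\mathbb P'(F)\le2\mathbb P(F)+2\Delta\le30g$. Finally, $\mathrm{Hel}^2(\mathbb P,\mathbb P')\le\Delta+\mathbb P(F)+\mathbb P'(F)\le45g$.

(b) Change $p_b$ to $p_a$. By symmetry, $N_a$ and $N_b$ then have the same law. Two applications of (9) give $\sqrt{g_a(v)}\le\sqrt{g_b(v)}+2\,\mathrm{Hel}(\mathbb P,\mathbb P')$, and (a) concludes. ∎

### B.2. The threshold certified by an algorithm

At the stopping time, let $\hat p_a$ be the empirical mean of arm $a$. Let $l_a$ be the least $q\in[0,\hat p_a]$ with $N_ad(\hat p_a,q)\le L/2$, and put $l_a=0$ if $N_a=0$. Define $\Theta=\min_{a\in\mathcal S}l_a$.

**Lemma 5.** *If $\theta\in(0,1)$ and at least $m+1$ means of $\lambda$ exceed $\theta+\epsilon$, then $\mathbb P_\lambda(\Theta\le\theta)\le e^{-L/4}$.*

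**Proof.** Fix $a$, and obtain $\lambda'$ by replacing $\lambda_a$ with $\min(\lambda_a,\theta)$. Selecting $a$ is an error under $\lambda'$. On $\{l_a\le\theta\}$ we have $f_a(\lambda_a)\le e^{L/2}f_a(\lambda_a')$. To check this, assume $\lambda_a>\theta$ and $N_a>0$. If $\hat p_a\le\theta$, then $f_a(\lambda_a)\le f_a(\theta)$. Otherwise
$$f_a(\lambda_a)\le f_a(\hat p_a)=e^{N_ad(\hat p_a,\theta)}f_a(\theta)\le e^{L/2}f_a(\theta).$$
Thus $\mathbb P_\lambda(a\in\mathcal S,\,l_a\le\theta)\le\delta e^{L/2}$. Sum over $a$, and use $K\delta e^{L/2}\le e^{2\ell-L/2}\le e^{-L/4}$. ∎

From now on, $\theta$ is a median of $\Theta$ under $p$. Lemma 5 forces $\theta\ge p_{m+1}-\epsilon\ge\tau/2$. We use the events $\{\Theta\ge\theta\}$ and $\{\Theta\le\theta\}$ in turn.

**Selected arms.** Put $N_0=100LK/\epsilon^2$ and $F_a=\{a\in\mathcal S,\ l_a\ge\theta,\ \mathcal N\le N_0\}$. If the mean of $a$ is at most $\theta$, Chernoff's inequality and a union bound over $N_a$ show that $F_a$ has probability at most $N_0e^{-L/2}\le e^{-L/4}$.

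Call $a$ *active* if $\mathbb P(F_a)\ge1/(100K)$. An active arm has $p_a>\theta$. It also has $p_a\ge p_m-\epsilon$, by the PAC property. Change its mean to $\theta$. Then (8) and $d(x,y)\ge x\log(x/(ey))$ give $t_ad(p_a,\theta)\ge\mathbb P(F_a)L/8$. Likewise, (9) and Lemma 4(a) give $\mathbb P(F_a)\le Cg_a(D(p_a,\theta))$.

Consider the event that $\Theta\ge\theta$, that $\mathcal N\le N_0$, and that all arms of $\mathcal S$ are active. Its probability is at least $\frac12-\frac2{100}$. Let $z_a$ be the conditional probability that $a\in\mathcal S$ given this event. Then $z_a\in[0,1]$, $\sum_az_a=m$, and $z_a\le3\mathbb P(F_a)$. Inactive arms have $z_a=0$.

Let $n$ be the largest active index. Then $n\ge m$, so $\theta<p_n\le p_m\le1-\tau$. Using Lemma 1(c), every active arm satisfies
$$z_aL\le C\kappa\,t_aD(p_a,\theta),\qquad z_a\le Cg_a(D(p_a,\theta)).\tag{10}$$

**Other arms.** Call $b$ *low* if $p_b\le\theta+\epsilon$, and *high* otherwise. Let $k'\le m+1$ be the first low index, and put $s'=m+2-k'$. Raising any $s'$ low arms to $p_m+\epsilon$ gives an instance covered by Lemma 5. By (8) with $F=\{\Theta\le\theta\}$, the sum of $t_bd(p_b,p_m+\epsilon)$ over these arms is at least $L/8-\log2\ge L/16$.

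Lemma 1(c) gives $d(p_b,p_m+\epsilon)\le C\kappa/h_b$. Hence all but at most $s'-1$ low arms satisfy $t_b\ge Lh_b/(C\kappa s')$. The arms $k',\dots,m$ have their means in $I_\epsilon$, so $h_b$ is nonincreasing for $b\ge k'$. Therefore
$$\frac L{s'}\sum_{b>m}h_b\le C\kappa T.\tag{11}$$

### B.3. The bound involving $G_0^-$

**Case $\theta<p_m-2\epsilon$.** Then $p_{m+1}\le\theta+\epsilon<p_m-\epsilon$. So $s'=1$, and $z_a=1$ for all $a\le m$. Moreover $p_m-\theta\le2(p_m-p_{m+1})$, and Lemma 1(b) gives $D(p_a,\theta)\le25/\min(h_a,h_{m+1})$ for $a\le m$. By (10) and (11), $LH^{(m+1)}\le C\kappa T$. This proves the theorem in this case.

**Case $\theta\ge p_m-2\epsilon$.** Put $k=\min(k',m)$ and $s=m-k+1$, so that $s'\le2s$. We have $p_k-p_n\le\epsilon$. If $k'\le m$, this is because $p_k\le\theta+\epsilon$ and $p_n>\theta$. Otherwise it is because $p_n\ge p_m-\epsilon$.

For active arms, Lemma 1(b) gives $D(p_a,\theta)\le25/h_a$. Since $h_1\le\dots\le h_m=\dots=h_n$, the first part of (10) yields
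$$L\sum_{a\le m}h_a\le L\sum_az_ah_a\le C\kappa T.\tag{12}$$
Together with (11), this gives $LH/s\le C\kappa T$.

The second part of (10) gives $z_a\le Cg_a(1/h_a)$. Apply Lemma 4(b) with $v=4/\min(h_a,h_b)$, and sum over $b$. For a universal constant $C_2$, we obtain
$$z_aH^{(a)}\le C_2T\quad\text{for all }a.\tag{13}$$

Let $j$ be the largest index in $\{0,\dots,m-1\}$ with $H^{(j)}\le2C_2T$. By (13), $z_a\le1/2$ for $j<a<m$. Hence
$$\sum_{a=m}^nz_a\ge\frac{m-j}2.$$
Now (12) gives $(m-j)Lh_m\le C\kappa T$. Also, some $a\in\{m,\dots,n\}$ has $z_a\ge(m-j)/(2(n-j))$, and $H^{(a)}=H$ for this arm. So (13) gives $(m-j)H/(n-j)\le CT$.

The $0$-admissible triple $(k,n,j)$ therefore satisfies $\Gamma_L-V\le C\kappa T$.

### B.4. The term $V$

It remains to show that $V\le CM\kappa T$ for the same triple. Fix $a\le k$ and put $r=m-a+1$.

If $r\le16M\max(s,L)$, then $\min(1,Lr/s^2)\le16ML/s$, and the bound on $LH/s$ suffices. So assume that $r>16M\max(s,L)$. The arms $b\le m+r$ contribute to $H^{(a)}$ at most
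$$\sum_{b\le m}h_b+rh_a\le2\sum_{b\le m}h_b,$$
which (12) controls. We may thus assume $K>m+r$, and it suffices to prove
$$t_b\ge\frac1{CM}\min\Big(1,\frac{Lr}{s^2}\Big)\min(h_a,h_b)\qquad\text{for }b>m+r.\tag{14}$$

Let $R=\lceil r/(2M)\rceil$, so that $R\ge4\max(s',L)$. At least $r-s\ge r/2$ of the arms $a,\dots,m$ are high, so $R$ of these high arms share a mean $x$. Similarly, $R$ of the low arms $m+1,\dots,m+r$ share a mean $y$. Let $\mathcal X$ be the set of these $2R$ arms, and let $b_0\in\mathcal X$ have mean $y$. Put
$$v=4/\min(h_a,h_{m+r})\ge D(x,y),\qquad g=g_{b_0}(v).$$

For $|u|\le1/2$, let $Q_u$ be the law of the transcript when each arm of $\mathcal X$ independently gets mean $x$ with probability $(1+u)/2$, and mean $y$ otherwise. Then
$$Z_u:=\frac{dQ_u}{dQ_0}=\prod_{e\in\mathcal X}(1+uw_e),\qquad w_e=\frac{f_e(x)-f_e(y)}{f_e(x)+f_e(y)}.$$
Under $Q_0$, exactly $R$ arms of $\mathcal X$ get mean $x$ with probability at least $1/(K+1)$. By symmetry, every event $F$ that is invariant under permutations of $\mathcal X$ therefore satisfies
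$$\mathbb P(F)\le(K+1)\,Q_0(F).\tag{15}$$

Take $u=\max(2s'/R,\sqrt{L/R})\le1/2$. By Hoeffding's inequality, under $Q_u$ at least $R+s'$ arms of $\mathcal X$ get mean $x$, except with probability $e^{-u^2R/4}\le e^{-L/4}$. There are then at least $m+1$ high arms, so Lemma 5 gives
$$Q_u(\Theta\le\theta)\le2e^{-L/4}.\tag{16}$$

We now bound the same probability from below. Since $\mathbb E_{Q_0}Z_{-u}=1$, Markov's inequality and (15) give $\mathbb P(Z_{-u}>10(K+1))\le1/10$.

Next, $\big(\frac{z-1}{z+1}\big)^2\le2(\sqrt z-1)^2$ for $z\ge0$. Apply this to the likelihood ratio for switching the mean of arm $e$ between $x$ and $y$. Both parts of Lemma 4 then give $\mathbb E\,w_e^2\le90g_e(v)\le Cg$. Hence $\sum_ew_e^2\le CRg$ with probability at least $9/10$.

Thus the invariant event
$$F=\Big\{\Theta\le\theta,\ \ Z_{-u}\le10(K+1),\ \ \sum_ew_e^2\le CRg\Big\}$$
has $\mathbb P(F)\ge3/10$. On $F$,
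$$Z_uZ_{-u}=\prod_e(1-u^2w_e^2)\ge e^{-Cu^2Rg}.$$
Using (15) once more,
$$Q_u(\Theta\le\theta)\ge\mathbb E_{Q_0}[Z_u\mathbb 1_F]\ge\frac{3\,e^{-Cu^2Rg}}{100(K+1)^2}.$$
Comparison with (16) yields $Cu^2Rg\ge L/8$. By the choice of $u$ and $R$,
$$g\ge\frac1{CM}\min\Big(1,\frac{Lr}{s^2}\Big).$$

For $b>m+r$, the number $v_b=4/\min(h_a,h_b)$ is at least $\max(v,D(y,p_b))$. Lemma 4(b) gives $g\le g_{b_0}(v_b)\le Cv_bt_b$, which is (14). ∎

## Appendix C. Local and pointwise optimality

**Proof of Corollary 1.** Define a nondecreasing map $\psi$ by $\psi(0)=0$ and
$$\psi(z)=\begin{cases}\eta\epsilon\,\big(\lceil z/(\eta\epsilon)\rceil+1\big)&\text{if }0<z\le\epsilon,\\ \epsilon\,(1+\eta)^{\max(1,\lfloor\log_{1+\eta}(z/\epsilon)\rfloor)}&\text{if }z>\epsilon.\end{cases}$$
Set $p_a'=p_m+\operatorname{sign}(p_a-p_m)\,\psi(|p_a-p_m|)$. Then $|p'_a-p_a|\le2\eta\max(\epsilon,|p_a-p_m|)$, the order of the arms is preserved, and $p_m'=p_m$.

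An arm moves away from $p_m$ by at most $\epsilon$, and does so only if it ends within $2\epsilon$ of $p_m$. Hence $p'\in[0,1]^K$ and $\tau(p')\ge2\epsilon$. Lemma 1(b) gives $h_a(p')\ge h_a(p)/16$. The instance $p'$ has at most $C\eta^{-1}\log(1/\epsilon)$ distinct means.

If $\psi(z)+\psi(z')\le\epsilon$, then $z+z'\le(1-\eta)\epsilon$. So every triple that is $0$-admissible for $p'$ is $\eta$-admissible for $p$. All the costs are monotone and homogeneous in $(h_a)$, and thus $G_0(p')\ge G_\eta(p)/16$. Apply Theorem 3 to $p'$ and Theorem 2 to $p$. ∎

**Proof of Proposition 1.** Under the prior $\Pi_\pm$, each arm is independently *special* with probability $\pi_\pm=(m\pm20\sqrt m)/K$. Special arms have independent uniform means on $[0.7,0.9]$, and the others have mean $1/2$. Let $N_1=\lfloor K/C_3\rfloor$, with $C_3$ a large constant.

Under $\Pi_+$, there are at least $m$ special arms with probability at least $0.99$. A correct output then consists only of special arms. List the arms in the order in which they are first drawn or returned. The expected number of special arms among the first $N_1+m$ is at most $(N_1+m)\pi_+\le m/100$. By Markov's inequality, $\Pi_+(\mathcal N\le N_1)\le\delta+0.02$.

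The event $\{\mathcal N\le N_1\}$ depends on the prior only through the means of the first $N_1$ distinct arms drawn. The KL-divergence between their two laws is $N_1d(\pi_-,\pi_+)\le3200/C_3$. By Pinsker's inequality, $\Pi_-(\mathcal N\le N_1)\le0.22$.

Put $s=\lfloor\sqrt m\rfloor$. With $\Pi_-$-probability at least $0.9$, there are at most $m-s$ special arms and their means are at least $m^{-3}$ apart. This follows from Chebyshev's inequality and from the fact that the expected number of closer pairs is at most $5/m$. Some instance $p$ with these two properties has $\mathbb P(\mathcal N>N_1)\ge3/4$, which gives the lower bound.

The second algorithm is a birthday-type collision test. Partition $[0,1]$ into $m-s$ intervals, so that the special means of $p$ lie in different intervals, at distance at least $m^{-3}/2$ from the endpoints. Then proceed as follows.

1. Draw each of $m$ arbitrary arms $CL$ times, and check that all their empirical means exceed $0.475$.
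2. Keep each of the $K$ arms independently with probability $q=\min(1,\sqrt{2L/s})$, and draw each kept arm $CL$ times. If its empirical mean exceeds $0.525$, draw it $Cm^6L$ more times and assign it to the interval containing the new empirical mean.
3. If the check in step 1 passes and no interval receives two arms, return the arms of step 1. Otherwise run KL-LUCB with risk $\delta/2$.

Consider any instance on which the arms of step 1 are a wrong answer. Either one of them has mean below $0.45$, or the $m$ best arms have means above $0.55$. In the first case, the check passes with probability at most $e^{-L}$.

In the second case, fix the reward streams. Except with probability $e^{-L}$, each of the $m$ best arms would be assigned to an interval if it were kept. There are only $m-s$ intervals, so these arms contain at least $s/2$ disjoint pairs that share an interval. The probability that no such pair is kept is at most $(1-q^2)^{s/2}\le e^{-L}$. The algorithm is therefore $\delta$-PAC.

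On any relabelling of $p$, Hoeffding's inequality shows that KL-LUCB is called with probability at most $1/K$. It also shows that each non-special arm exceeds $0.525$ with probability at most $1/K$. The expected cost is thus at most $C(qKL+m^7L)\le CK^{31/32}L^{3/2}$. ∎

## Appendix D. Proof of Lemma 1

The derivative of $\arcsin\sqrt x$ is $1/(2\sqrt{f(x)})\ge1$, where $f(x)=x(1-x)$. Also,
$$\cos\rho(x,y)=\sqrt{xy}+\sqrt{(1-x)(1-y)}.$$

(a) The bound on the derivative gives $(x-y)^2\le D(x,y)$. Jensen's inequality gives $d(x,y)\ge-2\log\cos\rho(x,y)\ge D(x,y)$. With $z$ as in the definition of $d^*$,
$$\rho(x,y)\le\rho(z,x)+\rho(z,y)\le2\sqrt{d^*(x,y)}.$$

(b) Let $f^*$ be the maximum of $f$ on $I'$. By concavity, $f$ dominates the tent function on $I'$ with height $f^*$ at the maximizer. So $\int_{I'}f^{-1/2}\le2|I'|/\sqrt{f^*}$, whereas $\int_If^{-1/2}\ge|I|/\sqrt{f^*}$.

(c) The ratio $(z\log z-z+1)/(\sqrt z-1)^2$ extends continuously to $[0,\infty)$ and is $O(\log z)$ at infinity. Since $t\le1/2$, it is at most $C\log(1/t)$ on $[0,1/t]$. Apply this to $z=x/y$ and $z=(1-x)/(1-y)$, with weights $y$ and $1-y$. This gives
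$$d(x,y)\le C\log(1/t)\,\big(2-2\cos\rho(x,y)\big)\le C\log(1/t)\,D(x,y).$$
∎
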